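# EXACT TRANSFORMATIONS TO NORMALITY IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Transformation methods try to bring data to a standard form in which bias and sampling error are simple. We determine when this can be done exactly. The observations are independent with a density $f$ in a known Hölder ball of order $\beta$ on $[0,1]^d$. Randomization and a random, almost surely finite sample size $N$ are allowed.

The data can be transformed exactly into Gaussian white noise with drift $f$ and noise level $n^{-1/2}$ if and only if $\beta>d/2$. One can have $N\le Cn$ with probability tending to one if and only if $\beta>d$. For $d/2<\beta<d$, the number of observations needed to finish with any fixed probability is of exact order $n^{\beta/(2\beta-d)}$. In all these cases the expected sample size is necessarily infinite at the uniform density. For $d=1$, $\beta>1$ and densities bounded away from zero, $(2+o(1))n$ observations produce Nussbaum's white noise model exactly, the bound holding with probability tending to one. No constant smaller than 2 works for all balls.

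An estimator of the whole density whose error distribution does not depend on $f$ exists if and only if $\beta>d$. It can be taken exactly unbiased and Gaussian. If $N\le m$ with a fixed probability, its best rate is $m^{-(\beta-d)/(2\beta-d)}$, the usual rate for $d$ fewer derivatives.

*Key words and phrases.* Asymptotic equivalence, Bernoulli factory, bias elimination, exact confidence bands, sequential estimation, white noise.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent with density $f$ and cdf $F$. Ruppert and Cline (1994) estimate $f$ by smoothing transformed data:

$$
\hat f(x;g,h)=g'(x)\,n^{-1}\sum_{i=1}^nK_h\{g(x)-g(X_i)\}.
$$

The ideal choice is $g=F$. Then $\hat f/f$, as a function of $F(x)$, has a distribution free of $f$, and for a compactly supported kernel it has mean 1 away from the boundary. When $g$ is estimated, these properties survive only in the limit. Iteration lowers the order of the bias, and Theorem 2.3 of that paper obtains a centered normal limit by undersmoothing the last step. Hössjer and Ruppert (1995) found the leading bias and stochastic terms.

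The most complete reduction to a standard form is due to Nussbaum (1996). For densities on $[0,1]$ that are bounded away from zero and lie in a Hölder ball of order $\beta>1/2$, a sample of size $n$ is asymptotically equivalent to the observation of

$$
dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}\,dW(x). \tag{1.1}
$$

The threshold $1/2$ is sharp [Brown and Zhang (1998)]. Brown, Carter, Low and Zhang (2004) gave explicit transformations, and Ray and Schmidt-Hieber (2018) obtained rates. The root transformation of Brown, Cai, Zhang, Zhao and Zhou (2010) is a practical version. All of these reductions are approximate.

Exactness sometimes becomes possible when the sample size is random. Stein (1945) obtained an error of known distribution for a normal mean with unknown variance, and Huber (2013) did so for the relative error of a Bernoulli mean. Randomly truncated series give unbiased density estimates [Rychlik (1995), Tran and Kohn (2015)], although their error distributions depend on $f$. A Bernoulli factory turns tosses of a $p$-coin exactly into a toss of a $\pi(p)$-coin; see Keane and O'Brien (1994), Nacu and Peres (2005), Holtz, Nazarov and Peres (2011) and Jacob and Thiery (2015).

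Here we ask for an exact distribution of the whole curve, over a Hölder ball on $[0,1]^d$. We construct sequential transformations of the data into white noise, and we find the order of the sample size required for every $\beta\ne d$. The threshold for a sample size of order $n$ is $\beta=d$, twice the threshold for approximate transformation. We then find the best rate of an estimator whose error has a fixed distribution, which is the additive counterpart of the ideal transformation estimator. We know of no earlier exact results of either kind.

Section 2 states the results, Sections 3 and 4 discuss them, and Section 5 contains the proofs.

## 2. Asymptotics.

We work under the following assumptions.

**(A1)** $X_1,X_2,\dots$ are iid with density $f\in\mathcal F$, where $\mathcal F$ is the set of densities on $[0,1]^d$ with $\|f\|_\beta\le L$. The constants $\beta>0$ and $L>1$ are known. With $p=\lceil\beta\rceil-1$,

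$$
\|f\|_\beta=\max_{|\alpha|\le p}\|D^\alpha f\|_\infty+\max_{|\alpha|=p}\sup_{x\ne x'}\frac{|D^\alpha f(x)-D^\alpha f(x')|}{|x-x'|^{\beta-p}} .
$$

**(A2)** A *procedure* may use auxiliary randomness $U$, independent of the data. It stops at a stopping time $N$ of the filtration $\sigma(U,X_1,\dots,X_k)$, and its output is a measurable function of $(U,X_1,\dots,X_N)$. For every $f\in\mathcal F$, $P_f(N<\infty)=1$.

An *exact transformation of precision $n$* is a procedure whose output has, under every $f\in\mathcal F$, the distribution of

$$
dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in[0,1]^d, \tag{2.1}
$$

where $dW$ is standard Gaussian white noise. For $0<\eta<1$, let $m(n,\eta)$ be the least $m$ for which some such transformation has $\sup_fP_f(N>m)\le\eta$.

The subscript $\mathbf 1$ refers to the uniform density. Positive constants $c$ and $C$ never depend on $n$, $m$ or $f$.

**THEOREM 2.1.** *Fix $0<\eta<1$.*

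(a) *If $\beta>d$, then $m(n,\eta)\asymp n$ as $n\to\infty$, and there are exact transformations with*

$$
\sup_{f\in\mathcal F}P_f(N>Cn)=O\big(n^{1-\beta/d}(\log n)^{\beta/d}\big).
$$

(b) *If $\beta=d$, then $cn\le m(n,\eta)\le Cn\sqrt{\log n}$ for large $n$.*

(c) *If $d/2<\beta<d$, then $m(n,\eta)\asymp n^{\beta/(2\beta-d)}$ as $n\to\infty$.*

(d) *For each $n\ge1$, an exact transformation exists if and only if $\beta>d/2$.*

*Moreover, every exact transformation has $E_{\mathbf 1}N=\infty$ and*

$$
P_{\mathbf 1}(N\le m)\le\exp\big(-c\,n^{\beta/d}m^{1-2\beta/d}\big),\qquad m\ge\sqrt n. \tag{2.2}
$$

Taking $m=Cn$ in (2.2) gives a sharp dichotomy, which includes the critical case.

**COROLLARY 2.1.** *There exist a constant $C$ and exact transformations of precision $n$ with $\sup_fP_f(N>Cn)\to0$ if and only if $\beta>d$.*

**REMARK 2.1.** For every $\beta>d/2$, model (2.1) can be approximated in total variation from $O(n)$ observations; see Remark 5.1. The larger sample size in (c) is therefore caused by exactness alone.

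For the model (1.1), approximate transformation takes $n$ observations. Exact transformation costs a factor of 2.

**THEOREM 2.2.** *Let $d=1$, $\beta>1$ and $0<\rho<1$. Replace $\mathcal F$ by $\{f\in\mathcal F:f\ge\rho\}$ and (2.1) by (1.1).*

(a) *There are exact transformations such that $\sup_fP_f(N>\kappa n)\to0$ for every $\kappa>2$.*

(b) *If $\kappa<2$ and $L$ is sufficiently large, then every sequence of exact transformations has $P_{\mathbf 1}(N\le\kappa n)\to0$.*

Smoothing white noise still produces bias. To remove it, call a procedure with output $\hat f\in L^1$ a *pivotal estimator* if the distribution of $\hat f-f$ is the same for all $f\in\mathcal F$.

**THEOREM 2.3.** *Fix $0<\eta<1$.*

(a) *If $\beta\le d$, no pivotal estimator exists.*

(b) *If $\beta>d$, then for all large $m$ there is a pivotal estimator with $\sup_fP_f(N>m)\le\eta$. Its error $\xi=\hat f-f$ is a centered Gaussian process with known covariance, and*

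$$
\sup_xE\,\xi(x)^2\le Cr_m^2,\qquad E\|\xi\|_\infty\le Cr_m\sqrt{\log m},\qquad r_m=m^{-(\beta-d)/(2\beta-d)} .
$$

(c) *If $\beta>d$, then every pivotal estimator with $P_{\mathbf 1}(N>m)\le\eta$, Gaussian or not, has $E\|\hat f-f\|_1\ge cr_m$.*

Since $r_m=m^{-s/(2s+d)}$ with $s=\beta-d$, a distribution-free error costs exactly $d$ derivatives.

## 3. Examples.

Let $Y$ be the output of an exact transformation to (2.1), and let $K$ be a bounded kernel. The estimate $\int K_h(x-u)\,dY(u)$ has the same mean as the ordinary kernel estimate. Its deviation from that mean is exactly $n^{-1/2}\int K_h(x-u)\,dW(u)$, jointly in $x$, $h$ and $K$. More generally, every estimator or test designed for white noise keeps its finite-sample distribution. In particular it keeps its risk under unbounded losses and its error probabilities, however small. Convergence in total variation guarantees neither.

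For a band for $f$ itself, take the estimator in Theorem 2.3(b) and let $q$ be the $1-\alpha$ quantile of $\|\xi\|_\infty$. The process constructed in Section 5 is the sum of a normal constant and an independent bounded process, so $\|\xi\|_\infty$ has a continuous distribution. The band $\hat f\pm q$ therefore has coverage exactly $1-\alpha$ at every $f\in\mathcal F$. For $d=1$ and $\beta=4$, its width is $O(m^{-3/7}\sqrt{\log m})$. The two-step estimator of Ruppert and Cline has pointwise error of order $m^{-4/9}$ at this smoothness.

There is also a fixed-sample consequence. Let $\beta>d$, and abandon the transformation in Theorem 2.1(a) if it has not stopped after $Cn$ observations. This happens with probability tending to zero. The probability of producing an output in any given set is then at most the probability of that set under (2.1), with no additive error term.

## 4. Further comments.

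The two thresholds have a simple explanation. At scale $h$ there are about $h^{-d}$ standardized wavelet coefficients, each of size at most about $\sqrt n\,h^{\beta+d/2}$. An approximate transformation may ignore them when their sum of squares is small. An exact transformation must dominate all sign patterns at once, and may ignore them only when their sum of absolute values is small. At the spacing of the data, $h=n^{-1/d}$, the two conditions are $\beta>d/2$ and $\beta>d$.

Our procedures have two stages. The first uses binning and explicit randomizations, and it usually succeeds. The second repairs its failures. We make no claim that the second stage is practical, and Theorem 2.1 shows that no transformation to (2.1) has finite expected sample size throughout $\mathcal F$. The ball must be known. The estimator in Theorem 2.3(b), being Gaussian, is not a bona fide density.

Two questions remain open. Theorem 2.1(b) leaves a factor $\sqrt{\log n}$ at $\beta=d$, and the constant 2 is established only in one dimension.

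## 5. Proofs.

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Constants in the lemmas depend only on $d$, $\beta$ and $L$.

Let $V_l$ consist of the functions that are polynomials of degree at most $p$ in each variable on each dyadic cube of side $2^{-l}$. Let $\Pi_l$ be the orthogonal projection onto $V_l$. We use an orthonormal basis $\{\psi_j\}$ of the type of Alpert (1993). Level 0 spans $V_0$. Level $l\ge1$ spans $V_l\ominus V_{l-1}$ and consists of rescaled copies, on the cubes of side $2^{1-l}$, of a fixed basis of $V_1\ominus V_0$. Thus level $l$ has at most $C2^{ld}$ members, and they satisfy $|\psi_j|\le C_12^{ld/2}$. Taylor's theorem gives, for $f\in\mathcal F$ and $j$ of level $l$,

$$
\|f-\Pi_lf\|_\infty\le C2^{-l\beta},\qquad|\langle f,\psi_j\rangle|\le C2^{-l(\beta+d/2)}. \tag{5.1}
$$

Observing (2.1) is equivalent to observing independent $y_j\sim N(\theta_j,1)$ with $\theta_j=\sqrt n\langle f,\psi_j\rangle$. At level $l$ we have $|\theta_j|\le b_j=C\sqrt n\,2^{-l(\beta+d/2)}$. If $\beta>d/2$, then

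$$
\sum_{j\text{ of level}\,\ge l}b_j\le Cw_l,\qquad w_l=\sqrt n\,2^{-l(\beta-d/2)}. \tag{5.2}
$$

A *partial transformation* to a family of laws $\{Q_f\}$ is a procedure that may report failure and that satisfies

$$
P_f(\text{no failure, output}\in A)\le Q_f(A)\quad\text{for all }f\text{ and }A.
$$

Its *defect* is $\sup_fP_f(\text{failure})$. We use three elementary rules.

1. Partial transformations run independently give a partial transformation to the product laws. Its defect is at most the sum of the defects.
2. A Markov kernel may be applied to both the output and the target. In particular, if $\|T\|\le1$, the target $N(\mu,I)$ can be changed to $N(T\mu,I)$ by applying $T$ and adding independent $N(0,I-TT^*)$ noise.
3. Additional failures may be declared. In particular, a Poisson number of observations with mean $m$ can be capped at $m+m^{2/3}$, which adds at most $\exp(-cm^{1/3})$ to the defect.

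A Poisson number of observations with mean $m$ forms a Poisson process of intensity $mf$.

In the first two lemmas, $\mathcal G$ is a subset of $\mathcal F$ that contains $\mathbf 1$ and is closed in the supremum norm. It is compact by the Arzelà–Ascoli theorem. The first lemma is the argument of Keane and O'Brien (1994), with a density in place of a coin.

**LEMMA 5.1.** *If $\pi:\mathcal G\to(0,1)$ is continuous, there is a procedure with a Bernoulli$(\pi(f))$ output under every $f\in\mathcal G$. If $\pi$ depends measurably on a further parameter, so does the procedure.*

**PROOF.** Fix a dense sequence in $\mathcal G$. Among its first $k$ terms, let $\hat f_k$ be the first whose cdf is closest, in supremum norm, to the empirical cdf of $k$ observations. The map from densities to cdfs is continuous and injective on the compact set $\mathcal G$, so its inverse is uniformly continuous. Hence $\|\hat f_k-f\|_\infty\to0$ in probability, uniformly over $\mathcal G$.

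Put $B(f)=P_f\{\pi(\hat f_k)\ge1/2\}$, which is continuous in $f$, and put $\varepsilon=\min_{\mathcal G}\min(\pi,1-\pi)$. For large $k$, we have $B<\varepsilon$ where $\pi\le1/4$, and $B>1-\varepsilon$ where $\pi\ge3/4$. It follows that $0<\pi-B/4<3/4$ on all of $\mathcal G$. Take the least $k$ for which this last inequality holds. Then

$$
\pi=\tfrac14B+\tfrac34\pi_1,
$$

where $\pi_1:\mathcal G\to(0,1)$ is continuous. Starting from $\pi_0=\pi$ and iterating gives

$$
\pi(f)=\sum_{i\ge0}\tfrac14\big(\tfrac34\big)^iP_f\{\pi_i(\hat f_{k_i})\ge\tfrac12\}.
$$

Choose $i$ with probability $\frac14(\frac34)^i$, take $k_i$ observations, and report the indicator of the event shown. Extrema over $\mathcal G$ can be computed along the dense sequence, so each $k_i$ and $\pi_i$ is measurable in the further parameter. □

**LEMMA 5.2.** *Let $Q_f=\bigotimes_jN(\theta_j(f),1)$, where each $\theta_j$ is continuous on $\mathcal G$, $|\theta_j|\le b_j$ and $\sum b_j<\infty$. Suppose that a partial transformation to $\{Q_f\}$ uses at most $m$ observations and has defect at most $\eta$. Then, for every $0<\delta<1$, there is a procedure with output law $Q_f$ and $P_f(N>m)\le\eta+\delta$ for all $f\in\mathcal G$.*

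**PROOF.** Let $\gamma$ be the law of an iid standard normal sequence. On the set of full measure where $\sum b_j|y_j|<\infty$,

$$
q_f(y)=\frac{dQ_f}{d\gamma}(y)=\exp\sum_j\big(\theta_jy_j-\tfrac12\theta_j^2\big)
$$

is positive and continuous in $f$. It is bounded by $q^*(y)=\exp\sum b_j|y_j|$, and $\int q^*d\gamma\le\exp\sum(b_j+b_j^2/2)<\infty$.

Let $\nu_f\le Q_f$ be the law of the output restricted to success. Under $P_{\mathbf 1}$, let $R(y,dx)$ be a conditional law of $(X_1,\dots,X_m)$ given success and output $y$. Then $\nu_f$ has $\gamma$-density

$$
v_f(y)=\frac{d\nu_{\mathbf 1}}{d\gamma}(y)\int\prod_{i=1}^mf(x_i)\,R(y,dx),
$$

which is continuous in $f$. By separability, $v_f(y)\le q_f(y)$ for all $f$ outside a single null set of $y$, which we discard. Put $r_f=q_f-(1-\delta)v_f$. For each remaining $y$, the function

$$
\pi_y(f)=\frac{r_f(y)}{2q^*(y)}
$$

is continuous and takes values in $(0,1/2]$.

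Run the partial transformation, and keep a successful output with probability $1-\delta$. If nothing is kept, draw $y$ from the law proportional to $q^*\gamma$ and toss a $\pi_y(f)$-coin by Lemma 5.1, using fresh observations. Repeat until heads occurs, and report that $y$.

The second stage is entered with probability $\int r_f\,d\gamma\in[\delta,\eta+\delta]$. It terminates almost surely, and its output has density $r_f/\int r_f\,d\gamma$. The overall density is $(1-\delta)v_f+r_f=q_f$. □

It remains to build partial transformations. The next lemma truncates a signed kernel that takes Poisson laws exactly to normal laws. Signed kernels are used for approximate reductions between other models by Lou, Bresler and Pananjady (2024). Here we need domination.

**LEMMA 5.3.** *Let $s\ge4$. A single Poisson$(\mu)$ variable, $0\le\mu\le s^2/200$, admits a partial transformation to $N(\mu/s,1)$ with defect at most $6e^{-s^2/20}$.*

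**PROOF.** Define the Hermite polynomials by $\sum_kH_k(x)t^k/k!=e^{tx-t^2/2}$, and put $u(k,y)=\phi(y)s^{-k}H_k(s+y)$. The generating function gives

$$
\int u(k,y)\,dy=1,\qquad\sum_ke^{-\mu}\frac{\mu^k}{k!}u(k,y)=\phi(y-\mu/s). \tag{5.3}
$$

The polynomial $H_k$ is monic, and its zeros are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Therefore $|H_k(x)|\le\max(|x|,2\sqrt k)^k$, and $u\ge0$ on the set $D=\{k\le s^2/16,\ |y|\le s/2\}$. Let $\delta=2e^{-s^2/20}<1$ and $v=(1-\delta)u1_D$.

For $k\le s^2/16$ we have $|u(k,y)|\le\phi(y)e^{s|y|/16}$, so

$$
\int_{|y|>s/2}|u(k,y)|\,dy\le e^{-3s^2/32}\le\delta .
$$

Thus $\int v(k,y)\,dy\le1$. On observing $k$, draw from the subprobability density $v(k,\cdot)$, and fail with the remaining probability.

For $|y|\le s/2$ and $k>s^2/16$,

$$
\frac{\mu^k}{k!}\,\frac{|u(k,y)|}{\phi(y)}\le\Big(\frac{e\mu}{k}\cdot\frac{6\sqrt k}{s}\Big)^k\le\Big(\frac{24e}{200}\Big)^k\le e^{-k}.
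$$

These terms sum to at most $2e^{-s^2/16}$. On the same range of $y$, we have $\phi(y-\mu/s)/\phi(y)\ge e^{-s^2/200}$. The terms omitted from (5.3) thus total at most $\delta\phi(y-\mu/s)$ in absolute value.

Consequently, the output density lies between $(1-\delta)^2\phi(y-\mu/s)$ and $\phi(y-\mu/s)$ for $|y|\le s/2$, and it vanishes elsewhere. The law $N(\mu/s,1)$ gives this interval mass at least $1-\delta$, so the defect is at most $3\delta$. □

**LEMMA 5.4.** (a) *Suppose that $\|\tilde\theta(f)-\theta(f)\|\le\Delta$ and $\|\theta(f)\|\le R$ in $\mathbb R^D$ for all $f$. A partial transformation to $N(\tilde\theta(f),I)$ yields one to $N(\theta(f),I)$, with the defect increased by at most $\Delta(2R+\Delta+\sqrt D)$.*

(b) *If $|\theta_j(f)|\le b_j$ for all $f$ and $\sum b_j<\infty$, there is a partial transformation to $\bigotimes_jN(\theta_j(f),1)$ that uses no observations and has defect at most $2\sum b_j$.*

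**PROOF.** (a) The logarithm of the ratio of the two normal densities is at most $\langle\tilde\theta-\theta,y-\theta\rangle\le\Delta(\|y\|+R)$. Keep the output $y$ with probability $\exp\{-\Delta(\|y\|+R)\}$. The bound on the defect follows from $1-e^{-t}\le t$ and from $E\|y\|\le R+\Delta+\sqrt D$ under $N(\tilde\theta,I)$.

(b) Draw standard normal $y_j$ and keep them with probability $\exp\{-\sum(b_j|y_j|+b_j^2/2)\}$. This probability is at most the likelihood ratio of every target law. The defect is at most $\min\{1,\sum(b_j+b_j^2)\}\le2\sum b_j$. □

From now on we write $M_i=2^{l_id}$.

**LEMMA 5.5.** *Let $n\ge2$ and $l_0\le l_1$. There is a partial transformation to the coordinates of (2.1) of level at most $l_0$ that uses a Poisson number of observations with mean*

$$
m=C_2\Big(n+\sqrt{nM_1\log(nM_1)}\Big)
$$

*and has defect at most $n^{-\beta/d}+C\sqrt n\,M_1^{-\beta/d}\big(\sqrt n+\sqrt{M_0}\big)$.*

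**PROOF.** Divide the cube into $M=2^{pd}M_1$ dyadic bins $B$, and let $S$ be the projection onto functions constant on bins. A univariate polynomial of degree at most $p$ vanishes if it integrates to zero on $2^p\ge p+1$ disjoint intervals. By tensor products and scaling, there is therefore a constant $C_0$ with $\|v\|_2\le C_0\|Sv\|_2$ on $V_{l_1}$. Choose a linear map $T$ from the step functions to $V_{l_1}$ with $\|T\|\le C_0$ and $TSv=v$ on $V_{l_1}$.

The bin counts are independent Poisson variables with means $\mu_B=m\int_Bf\le mL/M$. Put $s=m/(C_0\sqrt{nM})$. If $C_2$ is large enough, then

$$
s\ge4,\qquad\mu_B\le s^2/200,\qquad6Me^{-s^2/20}\le n^{-\beta/d}.
$$

Apply Lemma 5.3 in every bin. Since $\mu_B/s=C_0\sqrt n\langle f,\sqrt M\,1_B\rangle$, the result is a partial transformation to $N(C_0\sqrt n\,Sf,I)$ on the space of step functions.

Rule 2, applied with $\Pi_{l_0}T/C_0$, changes the target to $N(\sqrt n\,\Pi_{l_0}TSf,I)$ on $V_{l_0}$. By (5.1),

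$$
\|\Pi_{l_0}TSf-\Pi_{l_0}f\|_2=\|\Pi_{l_0}TS(f-\Pi_{l_1}f)\|_2\le CM_1^{-\beta/d}.
$$

Now use Lemma 5.4(a) with $\Delta=C\sqrt n\,M_1^{-\beta/d}$, $R=\sqrt{nL}$ and $D\le CM_0$. □

For the lower bounds, fix a smooth nonzero function $\omega$, supported in the open unit cube, with $\int\omega=0$ and $|\omega|\le1$. For an integer $k\ge1$, let $M=k^d$, and let $\omega_1,\dots,\omega_M$ be the translates of $\omega(k\,\cdot)$ to the cubes of side $1/k$. For a sufficiently small $c_0\le1/2$, all the densities

$$
f_a=1+\sum_{j=1}^Ma_j\omega_j,\qquad a\in[-\varepsilon,\varepsilon]^M,\quad\varepsilon=c_0M^{-\beta/d}, \tag{5.4}
$$

belong to $\mathcal F$. Part (b) of the next lemma is the usual change-of-measure argument; compare Bahadur (1960).

**LEMMA 5.6.** (a) *There is $c_1>0$ such that, for every exact transformation to (2.1) and every $k$,*

$$
E_{\mathbf 1}e^{-2\varepsilon N}\le\exp\big(-c_1\varepsilon\sqrt{nM}\big). \tag{5.5}
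$$

(b) *Let $g_f$ be the drift in (2.1) or (1.1), and let $f$ be a positive member of the corresponding class. If*

$$
\kappa\int\log(1/f)<\tfrac12\|g_f-g_{\mathbf 1}\|_2^2,
$$

*then every sequence of exact transformations has $P_{\mathbf 1}(N\le\kappa n)\to0$.*

**PROOF.** (a) Under $f_a$, the variables $z_j=\sqrt n\int\omega_j\,dY/\|\omega_j\|_2$ are independent and normal, with variance 1 and means $a_j\|\omega\|_2\sqrt{n/M}$. For $a\in\{\pm\varepsilon\}^M$, let $A_a$ be the event that $a_jz_j<0$ for every $j$. Put $b=\varepsilon\|\omega\|_2\sqrt{n/M}$. Since $f_a\ge1-\varepsilon\ge e^{-2\varepsilon}$,

$$
\bar\Phi(b)^M=P_{f_a}(A_a)=E_{\mathbf 1}\Big[1_{A_a}\prod_{i\le N}f_a(X_i)\Big]\ge E_{\mathbf 1}\big[1_{A_a}e^{-2\varepsilon N}\big].
$$

The events $A_a$ form a partition, up to a null set. Sum over $a$ and use $2\bar\Phi(b)\le e^{-b/2}$.

(b) Choose constants with $\kappa\int\log(1/f)<t<t'<\frac12\|g_f-g_{\mathbf 1}\|_2^2$, and write $Q_f$ for the target law. The set $A=\{\log(dQ_{\mathbf 1}/dQ_f)\ge t'n\}$ has $Q_{\mathbf 1}(A)\to1$ and $Q_f(A)\le e^{-t'n}$. By the law of large numbers, the event $G=\{\prod_{i\le\kappa n}f(X_i)\ge e^{-tn}\}$ has $P_{\mathbf 1}(G)\to1$. Hence

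$$
e^{-t'n}\ge P_f(N\le\kappa n,\ Y\in A,\ G)\ge e^{-tn}\{P_{\mathbf 1}(N\le\kappa n)-o(1)\}.\qquad\square
$$

**PROOF OF THEOREM 2.1.** *Lower bounds.* Jensen's inequality and (5.5) give $2E_{\mathbf 1}N\ge c_1\sqrt{nM}$ for every $k$, so $E_{\mathbf 1}N=\infty$.

For $m\ge\sqrt n$, take the least $k$ with $c_1\sqrt{nM}\ge4m$. Then $M\le Cm^2/n$, and (5.5) gives $P_{\mathbf 1}(N\le m)\le e^{-2\varepsilon m}$. This proves (2.2).

If $\beta\le d/2$, letting $m\to\infty$ in (2.2) gives $P_{\mathbf 1}(N<\infty)<1$, so no exact transformation exists. If $d/2<\beta\le d$, (2.2) gives the lower bounds in (b) and (c). The lower bound in (a) follows from Lemma 5.6(b), applied to any positive $f\ne\mathbf 1$ in $\mathcal F$.

*Upper bounds.* Let $\beta>d/2$. By (5.2), Lemma 5.2 applies. Using it with a partial transformation that always fails proves existence in (d). For the other assertions, Lemma 5.2 and rule 3 reduce the problem to constructing suitable partial transformations.

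If $\beta>d$, take $l_0=l_1$ with $M_1\asymp n/\log n$. Use Lemma 5.5 up to level $l_1$ and Lemma 5.4(b) above it. The mean sample size is $O(n)$ and the defect is $O(nM_1^{-\beta/d})$. This proves (a).

If $\beta=d$, fix $0<\tau<1$ and let $l_0=l_1$ be the least $l$ with $w_l\le\tau$. The same construction has mean sample size $O(n\sqrt{\log n})$ and defect at most $C\tau+o(1)$, where $C$ does not depend on $\tau$. Taking $\tau$ small proves (b).

Now let $d/2<\beta<d$, and put $a=d/(2\beta-d)>1$. Let $l_2$ be the least $l$ with $w_l\le\tau$, so that $M_2\asymp n^a$. Choose

$$
M_0\asymp n^{(1+a)/2},\qquad M_1\asymp M_2/\log n .
$$

Lemma 5.5 handles the levels up to $l_0$ with mean sample size $O(\sqrt{nM_2})$. Its defect is at most

$$
n^{-\beta/d}+O\big((\log n)^{\beta/d}\sqrt{M_0/M_2}\big)=o(1).
$$

Lemma 5.4(b) handles the levels above $l_2$ with defect at most $C\tau$.

For the remaining levels $l_0<l\le l_2$, put $\alpha=(a-1)/5$ and fix an integer $k_0>a/\alpha$. Define $A_l>0$ and $m_l$ by

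$$
e^{-A_l^2/2}=2^{-\beta(1+l_2-l)},\qquad m_l=C_1k_0A_l\sqrt{n2^{ld}}.
$$

Give each $\psi_j$ of level $l$ its own Poisson process of intensity $m_lf$ on its supporting cube. Only a bounded number of basis functions share a cube, so a bounded number of Poisson samples of mean $m_l$ make these processes independent. The total mean sample size is $O(\sum_lm_l)=O(\sqrt{nM_2})$.

Let $J_j$ be the number of points in process $j$. Its mean $\mu_j$ is $O(\sqrt{n\log n/M_0})$, which is at most $n^{-\alpha}$ for large $n$. Summing over these points, define

$$
U_j=1\{J_j\le k_0\}\,\frac{\sqrt n}{m_l}\sum_X\psi_j(X).
$$

Each point contributes at most $1/(k_0A_l)$ in absolute value, so $|U_j|\le1/A_l$. Without the indicator the mean would be $\theta_j$. Since $E[J_j1\{J_j>k_0\}]\le\mu_j^{k_0+1}$, we have

$$
|E_fU_j-\theta_j|\le n^{-\alpha k_0}/A_l .
$$

Draw $y_j$ from the probability density $\phi(y)[1+U_jy1\{|y|\le A_l\}]$. Unconditionally, the $y_j$ are independent and have these densities with $E_fU_j$ in place of $U_j$. By $\log(1+t)\le t$, the logarithm of the ratio of the $j$th density to $\phi(y-\theta_j)$ is at most

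$$
t_j(y)=n^{-\alpha k_0}+b_j|y|1\{|y|>A_l\}+b_j^2 .
$$

This bound does not involve $f$. Keeping the $y_j$ with probability $\exp\{-\sum t_j(y_j)\}$ therefore gives a partial transformation.

On $|y|>A_l$ the density of $y_j$ is $\phi$, and $\int_{|y|>A}|y|\phi(y)\,dy\le e^{-A^2/2}$. The defect is thus at most

$$
CM_2n^{-\alpha k_0}+C\sum_{l\le l_2}w_l2^{-\beta(l_2-l)}+CnM_0^{-2\beta/d}\le C\tau+o(1),
$$

because $w_l2^{-\beta(l_2-l)}=w_{l_2}2^{-d(l_2-l)/2}$.

Combine the three blocks by rule 1 and take $\tau$ small. Since $\sqrt{nM_2}\asymp n^{\beta/(2\beta-d)}$, this proves (c). □

**REMARK 5.1.** For any $\beta>d/2$, use the construction in (a), omit both rejection steps of Lemma 5.4, and replace failures by an arbitrary output. Apart from an event of vanishing probability, the only error is a change of the normal mean by a vector of norm $O(\sqrt n\,M_1^{-\beta/d})=o(1)$. This proves Remark 2.1.

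**PROOF OF THEOREM 2.2.** (a) Put $g=2\sqrt f$. Since $f\ge\rho$, the norms $\|g\|_\beta$ are uniformly bounded. Hence (5.1) and (5.2) hold for $g$, and $g$ is Lipschitz with a uniform constant. Choose

$$
\frac1{2\beta-1}<a<1,\qquad\frac{1+a}2<a'<1 .
$$

Take $M_0=2^{l_0}\asymp n^a$. Use $M\asymp n^{a'}$ dyadic bins, and let $S$ be the projection onto their step functions.

Take a Poisson number of observations with mean $2n$. The count $J_B$ in bin $B$ has mean $\vartheta_B^2/2$, where

$$
\vartheta_B=\Big(4n\int_Bf\Big)^{1/2}\ge\vartheta_*=2\sqrt{\rho n/M}.
$$

Given $J_B$, let $R_B$ be the square root of a chi-squared variable with $2J_B+1$ degrees of freedom. By the Poisson mixture representation of the noncentral chi-squared law, $R_B$ is distributed as $|N(\vartheta_B,1)|$. Its density on $r>0$ is

$$
\phi(r-\vartheta_B)\big(1+e^{-2r\vartheta_B}\big).
$$

Fail unless every $R_B\ge1$, and otherwise keep the vector with probability $(1+e^{-2\vartheta_*})^{-M}$. This is a partial transformation to $\bigotimes_BN(\vartheta_B,1)$, with defect at most $M\{e^{-2\vartheta_*}+\bar\Phi(\vartheta_*-1)\}\to0$.

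On the space of step functions, the target is $N(\sqrt n\,\tilde g,I)$ with $\tilde g=\{S(g^2)\}^{1/2}$. Rule 2 changes it to $N(\sqrt n\,\Pi_{l_0}\tilde g,I)$. Now

$$
0\le\tilde g-Sg=\frac{S(g^2)-(Sg)^2}{\tilde g+Sg}\le CM^{-2}.
$$

For $v\in V_{l_0}$, the piecewise derivative satisfies $\|v'\|_2\le CM_0\|v\|_2$. Poincaré's inequality on each bin then gives

$$
|\langle Sg-g,v\rangle|=|\langle Sg-g,v-Sv\rangle|\le CM_0M^{-2}\|v\|_2 .
$$

Thus $\|\Pi_{l_0}(\tilde g-g)\|_2\le CM_0M^{-2}$. Lemma 5.4(a) corrects the mean and adds $O(nM_0M^{-2})=o(1)$ to the defect. Lemma 5.4(b) supplies the higher levels with defect $O(w_{l_0})=o(1)$. Rule 3 and Lemma 5.2, with $\delta=1/n$, complete the construction.

(b) Let $f=1-\delta+\delta K_h(\cdot-1/2)$, where $0<\delta<1-\rho$ and $K$ is a smooth, compactly supported probability density. As $h\to0$,

$$
\frac{\frac12\|2\sqrt f-2\|_2^2}{\int\log(1/f)}=\frac{4\big(1-\int\sqrt f\big)}{\int\log(1/f)}\longrightarrow\frac{4\big(1-\sqrt{1-\delta}\big)}{-\log(1-\delta)}.
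$$

The last expression tends to 2 as $\delta\to0$. Choose $\delta$ and $h$ so that the ratio exceeds $\kappa$. For $L\ge\|f\|_\beta$, Lemma 5.6(b) applies. □

**PROOF OF THEOREM 2.3.** *Part (b).* Let $l_0$ be the least $l$ with $w_l\le\tau$, so that $M_0\asymp n^{d/(2\beta-d)}$. For $j$ of level $l$, put

$$
\sigma_j=n^{-1/2}\,2^{-\beta(l-l_0)_+/2},\qquad\theta_j=\langle f,\psi_j\rangle/\sigma_j .
$$

Lemma 5.5, with $M_1\asymp n/\log n$, handles the levels up to $l_0$. It uses $O(n)$ observations and has defect $o(1)$. By (5.1), the bounds on $|\theta_j|$ at the higher levels sum to at most

$$
Cw_{l_0}\sum_{i\ge1}2^{-i(\beta-d)/2}\le C\tau .
$$

Take $\tau$ small and $n=\lfloor m/C\rfloor$ with $C$ large. Lemmas 5.4(b) and 5.2 give a procedure with $\sup_fP_f(N>m)\le\eta$ whose outputs $y_j$ are independent $N(\theta_j,1)$.

Set $\hat f=\sum_j\sigma_jy_j\psi_j$, summed level by level. The expansion of $f$ converges uniformly, so $\xi=\sum_j\sigma_jZ_j\psi_j$ with independent standard normal $Z_j$. At each level, only a bounded number of basis functions are nonzero at a given point. Since $\beta>d$, it follows that

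$$
\sup_xE\,\xi(x)^2\le\frac Cn\sum_l2^{ld-\beta(l-l_0)_+}\le\frac{CM_0}n .
$$

Similarly, the expected supremum norms of the levels sum to at most

$$
\frac C{\sqrt n}\sum_l\sqrt{l+1}\;2^{ld/2-\beta(l-l_0)_+/2}\le C\sqrt{\frac{M_0\log n}n}.
$$

The series therefore converges uniformly almost surely. Since $M_0/n\asymp r_m^2$, (b) follows.

*Parts (a) and (c).* Use the family (5.4), and for $u\in L^1$ put $z_j(u)=\int u\omega_j/\int\omega_j^2$. Then $z(f_a)=a$ and

$$
M^{-1}\sum_j|z_j(u)|\le C\|u\|_1. \tag{5.6}
$$

For a pivotal estimator, $z(\hat f)$ is distributed under $f_a$ as $a+\zeta$, where the law of $\zeta=z(\hat f-f)$ does not depend on $f$. Put $\Gamma=\sup_a\sum_{i\le m}\log\{1/f_a(X_i)\}$, and for $r>0$ consider the event

$$
G=\Big\{N\le m,\ \Gamma\le\kappa,\ \sum_j|z_j(\hat f)|\le Mr\Big\}.
$$

We claim that

$$
r\ge\frac{e^{-\kappa}P_{\mathbf 1}(G)}{2e}\,M\varepsilon. \tag{5.7}
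$$

On $G$, the likelihood ratio of the first $m$ observations is at least $e^{-\kappa}$ for every $a$. Hence the law of $a+\zeta$ dominates $e^{-\kappa}\nu$, where $\nu(A)=P_{\mathbf 1}(G,\ z(\hat f)\in A)$. Convolve the law of $\zeta$ and the measure $\nu$ with the same continuous probability density, supported in the $\ell^1$ ball of radius $Mr$. The resulting densities $\lambda$ and $v$ are continuous, so

$$
\lambda(y)\ge e^{-\kappa}\sup_{a\in[-\varepsilon,\varepsilon]^M}v(y+a)\quad\text{for all }y. \tag{5.8}
$$

The function $v$ is supported in the $\ell^1$ ball of radius $2Mr$, whose volume is $(4Mr)^M/M!\le(4er)^M$. We use the Brunn–Minkowski inequality $|A+B|^{1/M}\ge|A|^{1/M}+|B|^{1/M}$ [see Gardner (2002)]. For every nonempty level set $A=\{v>t\}$, it gives

$$
\big|A+[-\varepsilon,\varepsilon]^M\big|\ge|A|\Big(1+\frac{\varepsilon}{2er}\Big)^M\ge|A|\,\frac{M\varepsilon}{2er}.
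$$

Integrate over $t$ and use (5.8), together with $\int\lambda=1$ and $\int v=P_{\mathbf 1}(G)$. This proves (5.7).

Suppose that $\beta\le d$. Fix $m$ with $P_{\mathbf 1}(N\le m)\ge3/4$, and let $k\to\infty$. Then $\Gamma\le2m\varepsilon\to0$. The left side of (5.6) tends to zero for continuous $u$, because $\int\omega=0$, and hence by (5.6) for every $u\in L^1$. Thus, for each fixed $r>0$ and $\kappa=1$, eventually $P_{\mathbf 1}(G)\ge1/2$. But $M\varepsilon\ge c_0$, which contradicts (5.7) when $r$ is small. This proves (a).

Finally, let $\beta>d$ and $k=\lceil m^{1/(2\beta-d)}\rceil$, so that $\varepsilon\sqrt{mM}\le1$. The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives

$$
0\le\Gamma\le\varepsilon\sum_j\Big|\sum_{i\le m}\omega_j(X_i)\Big|+m\varepsilon^2 .
$$

Therefore $E_{\mathbf 1}\Gamma\le\varepsilon\sqrt{mM}+m\varepsilon^2\le2$. We may assume that $E\|\hat f-f\|_1<\infty$. Put $\delta=(1-\eta)/3$ and $\kappa=2/\delta$, and take any $r>CE\|\hat f-f\|_1/\delta$, with $C$ from (5.6). Markov's inequality gives $P_{\mathbf 1}(G)\ge1-\eta-2\delta=\delta$. By (5.7),

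$$
E\|\hat f-f\|_1\ge cM\varepsilon\ge c'\,m^{-(\beta-d)/(2\beta-d)} .\qquad\square
$$
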